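\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof that Source-Optimal Training is Transfer-Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hedges' theorem on isotropic L2-SP ridge regression: in the proportional limit, exactly one source penalty maximizes the benefit of transfer, and it equals the source-optimal penalty only when the task alignment $\rho$ is $1$. Our only outside input is the scalar Marchenko--Pastur law. The derivative of the limiting benefit is a positive multiple of $1-\rho-F(\tau)$, where $F$ is an explicit increasing function that vanishes at the source-optimal penalty. This identity gives uniqueness, the mismatch and its direction at once, and it locates the alignments at which the optimal penalty reaches $0$ or $\infty$. The proof needs only two moments of the data. It also avoids an incorrect squared-resolvent substitution in the original preprint.
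\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

If a ridge estimator is going to be fine-tuned on a second task, which penalty should it be trained with? Hedges \cite{hedges} studied this question for L2-SP fine-tuning \cite{li}, in which the target fit is shrunk toward the source fit. The main theorem of that paper (Theorem~3.8) says that, for isotropic data in the proportional limit, there is a unique transfer-optimal source penalty $\tau_0^*$, and that it differs from the source-optimal penalty $\tau_S^*$ whenever the alignment $\rho$ of the tasks is not $1$. Its Corollary~3.9 adds that $\tau_0^*>\tau_S^*$ for $0<\rho<1$ and $\tau_0^*<\tau_S^*$ for $\rho>1$.\footnote{Statement numbers and comments on proofs refer to the arXiv text of \cite{hedges}. We have not examined the proofs in the journal version.}

The only proof we know of is the original one. It decomposes the risk into three terms, substitutes matrix deterministic equivalents for both datasets, and introduces a mixed trace of the two resolvents. It then specializes to isotropic data and optimizes after a change of variable taken from a fixed-point equation. We show that none of this is needed. On average, fine-tuning multiplies the squared error of its starting point by a constant. That squared error is determined by one elementary function of the source penalty, which can be differentiated directly.

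Several other works compute related risks. Dar, LeJeune, and Baraniuk \cite{dar} tune the target penalty of L2-SP for a fixed source model. Patil, Du, and Tibshirani \cite{patil} and Nguyen, Schwab, and Ngampruetikorn \cite{nguyen} obtain the limiting error of ridge regression when the signal changes at test time, and \cite{patil} gives conditions that determine the sign of the optimal penalty. Shabanzadeh, Wu, and Mondelli \cite{shabanzadeh} give a deterministic equivalent for the whole two-stage procedure, with general covariances and under a concentration assumption. We therefore do not claim the limiting risk as new. Our contribution is the short route to the theorem and the explicit factorization of the derivative.

Our tools also have precedents. Obtaining a squared resolvent by differentiation is standard in the analysis of ridge regression, and the value of $\tau_S^*$ is well known \cite{dobriban,hastie}. Nakkiran, Venkat, Kakade, and Ma \cite{nakkiran} use symmetry of the design to reduce expected ridge risk to a function of the spectrum. Our Lemma~\ref{lem:mean} is a version in expectation of the isotropic law of Bai, Miao, and Pan \cite{bmp}, who assume four moments. To treat asymmetric entries with two moments, we borrow from Yaskov \cite{yaskov} the idea that the Marchenko--Pastur law itself forces quadratic forms to concentrate. From \cite{hedges} we keep two observations: the target noise cancels from the benefit, and the source problem is the case $w_1=w_0$ of the transfer problem.

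\subsection{Setup and Overview of Results}

The proof follows a single matrix, the ridge shrinkage matrix $H(\tau)=S(S+\tau I)^{-1}$ of a sample covariance $S$. First, Lemma~\ref{lem:mean} shows that the mean of $H(\tau)$ is asymptotically a scalar $h(\tau)$. Next, Lemma~\ref{lem:benefit} identifies the limiting benefit, up to a positive constant, as
\[
(2\rho-1)h(\tau)+(\tau_S^*-\tau)h'(\tau).
\]
Finally, Theorem~\ref{thm:main} differentiates this expression. It contains both Theorem~3.8 and Corollary~3.9 of \cite{hedges}, and its proof uses no result from that paper.

Section~\ref{sec:prelim} fixes notation and quotes the Marchenko--Pastur law. Section~\ref{sec:main} states the results, Section~\ref{sec:experiments} compares them with the simulation reported in \cite{hedges}, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

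For the source task $i=0$ and the target task $i=1$ we observe $y_i=X_iw_i+\epsilon_i$. The $n_i\times p$ matrix $X_i$ has iid entries of mean $0$ and variance $1$. If the law of an entry $x$ depends on $p$, we impose the Lindeberg condition $\E[x^2\mathbf 1\{|x|>\delta\sqrt p\}]\to0$ for every $\delta>0$. The noise $\epsilon_i$ has mean $0$ and covariance $\sigma_i^2I$, with $\sigma_0>0$, and $X_0,X_1,\epsilon_0,\epsilon_1$ are independent.

All limits are taken as $p\to\infty$ with $p/n_i\to\gamma_i\in(0,\infty)$. The signals are deterministic and bounded in norm, and
\[
r=\|w_0\|>0,\qquad \rho=\langle w_0,w_1\rangle/r^2
\]
are held fixed. (Nothing changes if they merely converge.) This includes the isotropic model of \cite{hedges}, which further assumes $2+\epsilon$ moments, Gaussian noise and $n_i<p-1$.

Put $S_i=X_i^\top X_i/n_i$. The source estimator with penalty $\tau>0$, and the target estimator with starting point $\theta$ and a fixed penalty $\tau_1>0$, are
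\begin{align*}
\hat\beta_0(\tau)&=\arg\min_\beta\ \|y_0-X_0\beta\|^2+n_0\tau\|\beta\|^2
 =(S_0+\tau I)^{-1}X_0^\top y_0/n_0,\\
\hat\beta_1(\theta)&=\arg\min_\beta\ \|y_1-X_1\beta\|^2+n_1\tau_1\|\beta-\theta\|^2
 =(S_1+\tau_1I)^{-1}(X_1^\top y_1/n_1+\tau_1\theta).
\end{align*}
Training from scratch means $\theta=0$, and transfer means $\theta=\hat\beta_0(\tau)$. The source risk and the transfer benefit are
\[
R_0(\tau)=\E\|\hat\beta_0(\tau)-w_0\|^2,\qquad
\Delta R(\tau)=\E\|\hat\beta_1(0)-w_1\|^2-\E\|\hat\beta_1(\hat\beta_0(\tau))-w_1\|^2 .
\]
We optimize the limits of these functions over $\tau\in[0,\infty]$, defining their values at the two endpoints by continuity.

For either dataset, with the index omitted and primes denoting derivatives in $\tau$, we have
\begin{equation}\label{eq:H}
H(\tau):=S(S+\tau I)^{-1},\qquad H'=-S(S+\tau I)^{-2},\qquad H^2=H+\tau H'.
\end{equation}
Matrix norms are operator norms, and $\preceq$ is the positive semidefinite order.

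We quote one result, the Marchenko--Pastur law \cite{mp}, \cite[Chapter~3]{bs}. Under the assumptions above, the empirical eigenvalue distribution of $S$ converges weakly in probability to a law $\mu_\gamma$. For $\tau>0$, the integral $h(\tau)=\int\frac{s}{s+\tau}\,d\mu_\gamma(s)\in(0,1)$ is the smaller root of
\begin{equation}\label{eq:quadratic}
\tau h=(1-h)(1-\gamma h).
\end{equation}
Bounded convergence and the quadratic formula then give
\begin{equation}\label{eq:mp}
\frac1p\,\E\Tr H(\tau)\to h(\tau)=\frac{4}{(\sqrt{\tau+a}+\sqrt{\tau+b})^2},
\qquad a=(1-\sqrt\gamma)^2,\quad b=(1+\sqrt\gamma)^2 .
\end{equation}

\section{Mathematical Results}\label{sec:main}

\subsection{The Limiting Transfer Benefit}

We first pass from the trace of $\E H$ to the matrix itself. For Gaussian or other symmetric entries, $\E H$ is exactly a multiple of the identity. For general entries it is so in the limit.

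\begin{lemma}\label{lem:mean}
For either dataset and every $\tau>0$, we have $\|\E H(\tau)-h(\tau)I\|\to0$ and $\|\E H'(\tau)-h'(\tau)I\|\to0$.
\end{lemma}

By \eqref{eq:H}, these two means determine both objectives. In the remaining statements $h$, $a$ and $b$ refer to $\gamma=\gamma_0$. We set
\[
\tau_S^*:=\gamma_0\sigma_0^2/r^2,
\]
and Theorem~\ref{thm:main} will confirm that this is the source-optimal penalty.

\begin{lemma}\label{lem:benefit}
Let $B_\rho(\tau)=(2\rho-1)h(\tau)+(\tau_S^*-\tau)h'(\tau)$. There is a constant $\kappa>0$, depending only on $\gamma_1$ and $\tau_1$, such that for every $\tau>0$,
\[
\Delta R(\tau)\to\kappa r^2B_\rho(\tau),\qquad R_0(\tau)\to r^2\bigl(1-B_1(\tau)\bigr).
\]
\end{lemma}

This limit differs from the objective optimized in \cite{hedges}. Observation~3.5 there replaces the square of a resolvent by the square of its deterministic equivalent, which amounts to replacing $h'$ by $-h(1-h)/\tau$. For $\gamma_0>1$, that substitution sends the benefit to $-\infty$ as $\tau\downarrow0$. The true limit is finite:
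\[
r^2B_\rho(0)=\frac{2\langle w_0,w_1\rangle-\|w_0\|^2}{\gamma_0}-\frac{\sigma_0^2}{\gamma_0-1}.
\]
Positivity of this quantity is the limiting form of the exact ridgeless criterion in \cite[Corollary~3.4]{hedges}. As we show next, the conclusion of the main theorem holds for the true limit.

\subsection{The Optimal Source Penalty}

Differentiating $B_\rho$ gives the identity on which the theorem rests:
\begin{equation}\label{eq:key}
B_\rho'(\tau)=2|h'(\tau)|\,\bigl(1-\rho-F(\tau)\bigr),\qquad
F(\tau):=\frac{\tau-\tau_S^*}{4}\left(\frac1{\sqrt{\tau+a}}+\frac1{\sqrt{\tau+b}}\right)^2 .
\end{equation}
The function $F$ increases strictly on $(0,\infty)$ from $1-\rho_c$ to $1$, where
\[
\rho_c:=1+\tau_S^*\,\frac{\max(1,\gamma_0)}{(\gamma_0-1)^2}\qquad(\rho_c:=\infty\text{ if }\gamma_0=1).
\]

\begin{theorem}\label{thm:main}
The limiting source risk has the unique minimizer $\tau_S^*$. For every $\rho\in\mathbb R$, the limiting transfer benefit has a unique maximizer $\tau_0^*\in[0,\infty]$, and
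\[
\tau_0^*>\tau_S^*\ \text{ if }\rho<1,\qquad
\tau_0^*=\tau_S^*\ \text{ if }\rho=1,\qquad
\tau_0^*<\tau_S^*\ \text{ if }\rho>1.
\]
For $0<\rho<\rho_c$, it is the unique solution of $F(\tau)=1-\rho$ in $(0,\infty)$. It equals $\infty$ for $\rho\le0$ and $0$ for $\rho\ge\rho_c$.
\end{theorem}

The last sentence shows that any statement covering all alignments must admit the endpoints $0$ and $\infty$. The assumption $\sigma_0>0$ is also necessary for the mismatch: if $\sigma_0=0$ and $\rho>1$, then \eqref{eq:key} places both optima at $0$.

\section{Comparison with Reported Experiments}\label{sec:experiments}

We ran no new experiments, but the equation $F(\tau)=1-\rho$ can be compared with the synthetic experiment in \cite{hedges}, where $\gamma_0=2$ and $\sigma_0^2=1$. The signal norm is not reported there, so we take $r=1$, which gives $\tau_S^*=2$. For $\rho=0.8$ we find $\tau_0^*\approx2.99$, and for $\rho=1.2$ we find $\tau_0^*\approx1.41$. The predicted ratios $\tau_0^*/\tau_S^*$ are about $1.5$ and $0.7$. The ratios reported from a grid search at $p=500$ are about $1.6$ and $0.7$.

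\section{Conclusion}\label{sec:conclusion}

The mismatch between source-optimal and transfer-optimal regularization follows from the mean of the ridge shrinkage matrix and the sign of one derivative.

\subsection{Practical Implications}

In this model, the transfer-optimal penalty can be found by bisection from $\rho$, $\gamma_0$ and $\tau_S^*$. The target sample size, noise and penalty do not enter. The optimum decreases as the alignment grows, and once $\rho\ge\rho_c$ it is best to use no source penalty.

\subsection{Scope and Future Directions}

Like the theorem it proves, our argument concerns isotropic data in the proportional limit. Isotropy is what makes $\E H$ scalar. Once Lemma~\ref{lem:benefit} is available, the direction of the mismatch requires only $h'<0<h''$, while our proof of uniqueness uses the formula for $h$. We do not know whether uniqueness holds for Gaussian designs at every finite $n_0$ and $p$.

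\appendix

\section{Detailed Proofs}\label{app:proofs}

\subsection{The Limiting Transfer Benefit}

\noindent\textbf{Lemma \ref{lem:mean}.} For either dataset and every $\tau>0$, we have $\|\E H(\tau)-h(\tau)I\|\to0$ and $\|\E H'(\tau)-h'(\tau)I\|\to0$.

\begin{proof}
The columns of $X$ are exchangeable, so $\E H$ has a common diagonal entry, which tends to $h$ by \eqref{eq:mp}, and a common off-diagonal entry $e$. The off-diagonal part has norm $(p-1)|e|$, so the first claim reduces to $(p-1)e\to0$. If the entries have a symmetric law, negating one column shows that $e=0$, and the next paragraph can be skipped.

In general, write $X/\sqrt n=[z,Y]$, where $z$ is the first column, and put
\[
K=(YY^\top+\tau I)^{-1},\qquad g=\frac1{1+z^\top Kz}\in(0,1],\qquad \xi=\mathbf 1^\top Y^\top Kz,\qquad c=1-h .
\]
By the Sherman--Morrison formula, the first column of $H=[z,Y]^\top(zz^\top+K^{-1})^{-1}[z,Y]$ is $g\,[z,Y]^\top Kz$. Hence $H_{11}=1-g$ and $(p-1)e=\E[g\xi]$. Since $z$ is independent of $Y$, with mean $0$ and covariance $I/n$, and $\|KY\|^2\le1/\tau$, we have $\E\xi=0$ and $\E\xi^2\le p/(n\tau)$. Applying \eqref{eq:mp} to $X$, and then to $X$ without its first column, gives
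\[
\E g\to c,\qquad
\E\frac1g=1+\frac{\E\Tr K}{n}=1+\frac{n-\E\Tr(Y^\top KY)}{n\tau}\to1+\frac{1-\gamma h}{\tau}=\frac1c,
\]
where the last equality is \eqref{eq:quadratic}. Therefore
\[
\E(g-c)^2\le\E\frac{(g-c)^2}{g}=\E g-2c+c^2\,\E\frac1g\to0,
\]
and $(p-1)e=\E[(g-c)\xi]\to0$ by Cauchy--Schwarz.

For the second claim, $s/(s+\tau)$ is convex in $\tau$ for each $s\ge0$. Thus, for $0<\delta<\tau$,
\[
\frac{H(\tau)-H(\tau-\delta)}{\delta}\preceq H'(\tau)\preceq\frac{H(\tau+\delta)-H(\tau)}{\delta}.
\]
Take expectations, let $p\to\infty$ using the first claim, and then let $\delta\downarrow0$.
\end{proof}

\noindent\textbf{Lemma \ref{lem:benefit}.} There is a constant $\kappa>0$, depending only on $\gamma_1$ and $\tau_1$, such that $\Delta R(\tau)\to\kappa r^2B_\rho(\tau)$ and $R_0(\tau)\to r^2(1-B_1(\tau))$ for every $\tau>0$.

\begin{proof}
Let $H=H(\tau)$ be the source shrinkage matrix. Given $X_0$, the estimator $\hat\beta_0$ has mean $Hw_0$ and covariance $-\sigma_0^2H'/n_0$. By \eqref{eq:H} and Lemma~\ref{lem:mean},
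\begin{equation}\label{eq:source}
\begin{aligned}
\|w_1\|^2-\E\|\hat\beta_0-w_1\|^2
&=\E\Bigl[2w_1^\top Hw_0-w_0^\top(H+\tau H')w_0+\frac{\sigma_0^2}{n_0}\Tr H'\Bigr]\\
&\to 2\rho r^2h-r^2(h+\tau h')+\gamma_0\sigma_0^2h'=r^2B_\rho(\tau).
\end{aligned}
\end{equation}
Taking $w_1=w_0$ gives the limit of $R_0$.

For the target, let $H_1=S_1(S_1+\tau_1I)^{-1}$ and $T=I-H_1$. Then
\[
\hat\beta_1(\theta)-w_1=T(\theta-w_1)+(S_1+\tau_1I)^{-1}X_1^\top\epsilon_1/n_1 .
\]
The last term does not involve $\theta$ and has mean zero given $X_1$ and $\hat\beta_0$, so it cancels from $\Delta R$. As $T$ is independent of $\hat\beta_0$,
\[
\Delta R=w_1^\top\,\E[T^2]\,w_1-\E\bigl[(\hat\beta_0-w_1)^\top\,\E[T^2]\,(\hat\beta_0-w_1)\bigr].
\]
By \eqref{eq:H} we have $T^2=I-H_1+\tau_1H_1'$, so Lemma~\ref{lem:mean} gives $\|\E[T^2]-\kappa I\|\to0$ for a scalar $\kappa$. Taking normalized traces identifies $\kappa=\int\tau_1^2(s+\tau_1)^{-2}\,d\mu_{\gamma_1}(s)>0$. Both $\|w_1\|^2$ and, by \eqref{eq:source}, $\E\|\hat\beta_0-w_1\|^2$ are bounded. Hence $\Delta R$ equals $\kappa$ times the left side of \eqref{eq:source}, plus $o(1)$.
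\end{proof}

\subsection{The Optimal Source Penalty}

\noindent\textbf{Theorem \ref{thm:main}.} The limiting source risk has the unique minimizer $\tau_S^*$. The limiting transfer benefit has a unique maximizer $\tau_0^*\in[0,\infty]$, and $\tau_0^*-\tau_S^*$ has the sign of $1-\rho$. The maximizer is $\infty$ for $\rho\le0$, is $0$ for $\rho\ge\rho_c$, and otherwise is the unique positive solution of $F(\tau)=1-\rho$.

\begin{proof}
By Lemma~\ref{lem:benefit}, the two problems are to maximize $B_1$ and $B_\rho$. Put $u=\sqrt{\tau+a}$ and $v=\sqrt{\tau+b}$, so that $h=4/(u+v)^2$ and $(u+v)'=(u+v)/(2uv)$. Two logarithmic differentiations give
\[
h'=-\frac{h}{uv}<0,\qquad
\frac{h''}{h'}=-\frac1{uv}-\frac1{2u^2}-\frac1{2v^2}=-\frac12\Bigl(\frac1u+\frac1v\Bigr)^2 .
\]
Consequently
\[
B_\rho'=2(\rho-1)h'+(\tau_S^*-\tau)h''=2|h'|\,(1-\rho-F),
\]
which is \eqref{eq:key}. Now $F(\tau)$ has the sign of $\tau-\tau_S^*$, and
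\[
2\sqrt{|F(\tau)|}=\sqrt{\frac{|\tau-\tau_S^*|}{\tau+a}}+\sqrt{\frac{|\tau-\tau_S^*|}{\tau+b}} .
\]
Both fractions decrease strictly on $(0,\tau_S^*]$ and increase strictly toward $1$ on $[\tau_S^*,\infty)$. So $F$ is strictly increasing, with $F(\tau_S^*)=0$ and $F(\infty)=1$. Also $F(0+)=1-\rho_c$, because $(\sqrt a+\sqrt b)^2=4\max(1,\gamma_0)$ and $ab=(\gamma_0-1)^2$.

It follows that $B_\rho'$ is positive throughout if $\rho\le0$ and negative throughout if $\rho\ge\rho_c$. Otherwise it changes sign exactly once, from positive to negative, at the solution of $F(\tau)=1-\rho$. In each case $B_\rho$ has the stated unique maximizer. Since $F$ is increasing and $F(\tau_S^*)=0$, this maximizer lies above, at, or below $\tau_S^*$ according as $\rho<1$, $\rho=1$, or $\rho>1$. The case $\rho=1$ is the claim about the source risk.
\end{proof}

\end{document}
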